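# Learning Halfspaces from a Random Walk: The Exact Mistake Rate and a Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Aldous and Vazirani (FOCS 1990) proposed a model of learning in which the examples come from a random walk on an unknown undirected graph, with no assumption on the mixing time. They bounded the number of mistakes in $t$ steps by order $\sqrt t$ under a monotonicity condition, for which thresholds on the line are the prototype. The non-monotone case was left open.

We settle it for halfspaces in $\mathbb R^d$. Over all stationary reversible walks, the optimal expected number of mistakes is $\Theta_d(\sqrt t\,\log^{d-1}t)$. The number of steps needed to reach any fixed error rate below $1/2$ is $2^{\Theta(d)}$. Thus halfspaces can be learned without mixing, but not from polynomially many examples. Even on graphs with $2^{\mathrm{poly}(d)}$ vertices, they require $d^{\Omega(\log d)}$ examples.

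The upper bound treats segments of the walk as single examples, as Hanneke, Mehalel and Moran did with trajectories in chain-of-thought supervision. The lower bounds come from random walks on solvable matrix groups.

## 1 Introduction

Consider a surveyor who wants to locate a border. If she is dropped at independent random locations, a few observations tell her where most later ones will fall. If she travels on foot, she may spend a long time in one valley and learn nothing about the next. Still, every path she takes could equally well have been walked in the other direction. One might hope that this symmetry alone keeps her from being surprised too often.

Aldous and Vazirani [AV95] turned this hope into a learning model, in which examples sit on the vertices of a graph and are revealed by a random walk. They studied Occam rules, which predict with the first consistent hypothesis in a fixed list. When the list satisfies a monotonicity condition, they proved a bound of $O(\sqrt t\log(1/\pi(v)))$ mistakes, where $\pi(v)$ is the stationary probability of the starting vertex. The mixing time does not appear.

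Monotonicity is essentially a one-dimensional property, and their work leaves open whether such guarantees survive without it. We answer this for the most basic class that lacks it, halfspaces. We use a minimax formulation that allows every learning rule, so our lower bounds apply to Occam rules in particular.

A related idea appears in autoregressive learning. Hanneke, Mehalel and Moran [HMM26] *inflate* a trajectory into a set of ordinary examples and *compress* that set to a few members. A trajectory of any length can then be charged as a single example. We likewise treat segments of the walk as single examples, at all time scales at once.

### 1.1 The Markovian learning model

An *environment* consists of:

- a finite set $V$ and a transition matrix that is reversible with respect to a distribution $\pi$ (equivalently, the random walk on a weighted undirected graph);
- a placement $x:V\to\mathbb R^d$;
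- a target halfspace $c(z)=\mathbf 1[\langle u,z\rangle+b\ge0]$.

The walk starts at $V_0\sim\pi$. In round $s\ge1$ the learner sees $x(V_s)$, predicts its label, and then sees $c(x(V_s))$. The learner may be randomized, and knows only $d$.

Reversibility cannot be dropped. A walk on a long directed cycle can replay a binary search, which forces mistakes in about half of the rounds already for $d=1$.

**Organization.** The results are stated in Section 2. Sections 3–5 contain proof sketches, related work and background. The upper bound is proved in Section 6, the lower bound in Section 7, and the result for smaller graphs in Section 8.

## 2 Main Results

**Summary of our results.** With independent examples, halfspaces can be learned with $O(d\log t)$ mistakes [HLW94]. For general reversible walks, the published guarantees we know of require either monotonicity [AV95] or mixing [Gam03]. We show the following.

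- The rate $\sqrt t$ survives in every dimension, and each dimension after the first costs exactly one factor of $\log t$.
- Learning begins only after exponentially many steps in $d$.
- Polynomial learning is impossible even if the bound may depend polynomially on $\log|V|$ and $\log(1/\pi(v))$.

**Roadmap for this section.** Section 2.1 poses two questions, Sections 2.2 and 2.3 answer them, and Section 2.4 treats smaller graphs and what remains open.

### 2.1 Questions and definitions

Let $M_d(t)$ be the infimum over learners of the supremum over environments of the expected number of mistakes in rounds $1,\dots,t$. The *sample complexity* $m_d(\varepsilon)$ is the least $t\ge1$ with $M_d(t)\le\varepsilon t$.

*How does $M_d(t)$ grow with the length $t$ of the walk?*

*Is $m_d(\varepsilon)$ polynomial in $d$, as it is for independent examples?*

### 2.2 Dependence on the length of the walk

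Write
$$\Lambda_d(t)=\sum_{k=0}^{d-1}\frac{(\ln t)^k}{k!}.$$

> **Theorem 2.1 (The exact mistake rate).** For all $d,t\ge1$,
> $$\frac{\sqrt t\,\Lambda_d(t)}{9d\,4^d}\ \le\ M_d(t)\ \le\ 133\,d\,12^d\sqrt t\,\Lambda_d(t).$$
> In particular, $M_d(t)=\Theta_d(\sqrt t\,\log^{d-1}t)$.

The upper bound is attained by a deterministic learner that does not know $t$. It involves no parameter of the graph and no margin.

### 2.3 Dependence on the dimension

The exponential factor in the upper bound is unavoidable.

> **Theorem 2.2 (Curse of dimensionality).** For all $d,t\ge1$,
> $$M_d(t)\ge\frac t2\Bigl(1-\frac t{2^d}\Bigr).$$
> Moreover, $m_d(\varepsilon)=2^{\Theta(d)}$ for every fixed $\varepsilon\in(0,1/2)$.

So for $t=o(2^d)$ steps, no learner does noticeably better than guessing.

### 2.4 Open questions and additional results

The graphs behind Theorem 2.2 are very large. One might still hope for a bound of the Aldous–Vazirani form, $t^\alpha\,\mathrm{poly}(d,\log(1/\pi(v)))$ with a fixed $\alpha<1$. The next result rules this out.

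**Proposition 2.3.** *For every sufficiently large $d$ there is $t=d^{\Omega(\log d)}$ with the following property. Every learner makes at least $t/4$ expected mistakes in the first $t$ rounds of some environment with uniform $\pi$ and $|V|\le2^{d^3}$.*

Our results are information-theoretic. We do not know whether the rate of Theorem 2.1 can be attained efficiently or properly, and we do not determine the base of the exponential in Theorem 2.2. The hard instances use coordinates of very large bit length. This is necessary, since halfspaces over $b$-bit integer points can be learned with $\mathrm{poly}(d,b)$ mistakes on every sequence [MT94].

## 3 Technical Overview

### 3.1 Proof overview of the upper bound

On the line, a label is uncertain only when the point is closer to the threshold than all earlier points on its side. Reversibility makes such a *record* unlikely: at time $s$ it has probability $O(1/\sqrt s)$.

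In higher dimension, the learner cannot tell which of two points is closer to the target. However, this comparison is itself a linear example, in one dimension fewer. We therefore inflate a segment of the walk by adding comparisons between its points, comparisons between those comparisons, and so on. The inflated sample has $d$ nontrivial levels, and it compresses to two extremal members per level.

The extremal values are functions of the segment alone, so whole segments can set records just as points do. Suppose a window of length $L$ is not yet determined at some level. Look back until an earlier window is at least as extreme, say within distance $L'$. The current window is a record up to roughly that distance, which has probability about $\sqrt{L/L'}$. Also, the window of length $L'$ must be undetermined at the next level.

After at most $d$ repetitions, the look-back reaches the start of the walk. A single reflection argument shows that the probability bounds multiply, although the events are dependent. Their product telescopes to $\sqrt{L/s}$, and the choice of at most $d-1$ intermediate scales contributes $\log^{d-1}t$.

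### 3.2 Proof overview of the lower bounds

For $d=1$, let $S_s$ be a symmetric random walk, and place the $s$-th point at distance about $\lambda^{-S_s}$ from the threshold, with $\lambda$ huge. Each new maximum of $S$ gives an unpredictable label.

In dimension $d$ we combine $d$ independent walks. Take the time at which the first walk is largest. From that time on, take the time at which the second is largest, and continue in this way. Products of triangular matrices make the current label unpredictable whenever this procedure ends at the present. Each stage halves the remaining time in expectation, which gives $2^d$. The arcsine law gives $\log^{d-1}t$.

A product of random matrices is not stationary. But triangular matrices form a solvable group, so the walk can be confined to a finite set whose boundary it almost never meets.

## 4 Additional Related Work

Gamarnik [Gam03] proved PAC bounds for Markov chains in terms of the spectral gap. Another line of work exploits a known walk on the Boolean cube to obtain efficient algorithms [BFH94, BMOS05].

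Inflation followed by compression was used for robust learning by Montasser, Hanneke and Srebro [MHS19], before its use for trajectories in [HMM26]. The bounds of [HMM26] have since been sharpened [Li26, ALM26]. Those results concern independent trajectories, and we borrow the view of a trajectory as a single example without invoking them.

Inferring signs from comparisons is the theme of Kane, Lovett, Moran and Zhang [KLMZ17], and our inflation is a form of Fourier–Motzkin elimination. Our learner is a weighted majority [LW94] that simulates queries by splitting weights, as in Auer and Long [AL99]. The one-scale case of Lemma 6.3 is a stationary analogue of the theorem of [AV95].

Passing from a walk on an amenable group to a finite stationary chain is a standard device in the study of Markov type; see [ANP09].

## 5 Preliminaries

### 5.1 Notation

Time intervals are sets of integers, and the length of an interval is its cardinality. We write $W(s,L)=(s-L,s]$ and $\binom n{\le k}=\sum_{i\le k}\binom ni$. Two vectors $w,w'$ *agree* on a set $A$ if $\operatorname{sign}\langle w,b\rangle=\operatorname{sign}\langle w',b\rangle$ for all $b\in A$, where $\operatorname{sign}0=0$.

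### 5.2 Probabilistic tools

We extend a stationary reversible walk to all times $s\in\mathbb Z$. Given $V_s$, the sequences $(V_{s+i})_{i\ge0}$ and $(V_{s-i})_{i\ge0}$ are independent and identically distributed.

**Theorem 5.1 (Sparre Andersen; see [Fel71, XII.8]).** *Let $S_0=0,S_1,\dots,S_n$ have i.i.d. symmetric increments with a continuous distribution. The maximum is attained at time $k$ with probability $\alpha_k\alpha_{n-k}$, where $\alpha_k=\binom{2k}k4^{-k}$.*

We also use the standard estimate $\alpha_k\ge1/(2\sqrt{k+1})$.

**Theorem 5.2 (Følner sets; see [CC10, Chapter 4]).** *Let $G$ be a solvable group, let $H\subseteq G$ be finite, and let $\delta>0$. There is a finite nonempty $\Phi\subseteq G$ with $|\Phi h\setminus\Phi|\le\delta|\Phi|$ for all $h\in H$.*

Let $\Phi$ be a finite subset of a group, and let $h_1,h_2,\dots$ be i.i.d. group elements with $h_1^{-1}$ distributed as $h_1$. The *confined walk* starts at a uniform element of $\Phi$. It moves to $V_s=V_{s-1}h_s$ if this lies in $\Phi$, and otherwise rejects the move and stays put. Its transition matrix is symmetric, so it is stationary and reversible. If $\Pr[V_0h_1\notin\Phi]\le\delta$, then with probability at least $1-t\delta$ none of the first $t$ moves is rejected.

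## 6 The Upper Bound

### 6.1 Inflation and compression

For $S\subseteq V$, let $A_0(S)=\{(x(v),1):v\in S\}\subseteq\mathbb R^{d+1}$. For $0\le j<d$, define
$$\hat A_j(S)=\{b/b_{j+1}:\ b\in A_j(S),\ b_{j+1}\ne0\},$$
$$A_{j+1}(S)=\{b-b':\ b,b'\in\hat A_j(S)\}\ \cup\ \{b\in A_j(S):\ b_{j+1}=0\}.$$
The *inflation* of $S$ is $A(S)=\bigcup_{j=0}^dA_j(S)$. All these sets are monotone in $S$. A time interval used in place of $S$ stands for the set of vertices visited during it.

The first $j$ coordinates vanish on $A_j(S)$, so $A_d(S)\subseteq\mathbb Re_{d+1}$. Since $|A_{j+1}(S)|\le|A_j(S)|^2$, we have $|A_j(S)|\le|S|^{2^j}$.

Call $w\in\mathbb R^{d+1}$ *generic* if $w_{d+1}\ne0$ and $\langle w,b\rangle\ne0$ for every nonzero $b\in A(V)$. Since $V$ is finite, the target is represented on $x(V)$ by a generic vector $w^\star$: raise the bias slightly, and then perturb. We fix $w^\star$ independently of the walk.

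For generic $w$, $j<d$ and $\sigma\in\{+1,-1\}$, let
$$\mu_j^\sigma(S)=\min\{\sigma\langle w,b\rangle:\ b\in\hat A_j(S),\ \sigma\langle w,b\rangle>0\},$$
with $\min\emptyset=\infty$. When the minimum is finite, fix a minimizer and call it the *$(j,\sigma)$-support* of $S$.

**Lemma 6.1 (Inference).** *Let $w$ be generic and $j<d$. Let $S,S_{+1},S_{-1}\subseteq S'$ satisfy $\mu_j^\sigma(S_\sigma)\le\mu_j^\sigma(S)$ for both $\sigma$. Suppose $w'$ agrees with $w$ on $A_{j+1}(S')$, and on the $(j,\sigma)$-support of $S_\sigma$ whenever it exists. Then $w'$ agrees with $w$ on $A_j(S)$.*

*Proof.* Members of $A_j(S)$ whose $(j+1)$-st coordinate is zero belong to $A_{j+1}(S')$. Every other member is a nonzero multiple of some $b\in\hat A_j(S)$.

Let $\sigma=\operatorname{sign}\langle w,b\rangle$. Then $\mu^\sigma_j(S_\sigma)\le\sigma\langle w,b\rangle<\infty$, so $S_\sigma$ has a $(j,\sigma)$-support $b'$, and
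$$\sigma\langle w,b'\rangle>0,\qquad\sigma\langle w,b-b'\rangle\ge0.$$
Since $b-b'\in A_{j+1}(S')$, both inequalities also hold for $w'$. Adding them gives $\sigma\langle w',b\rangle>0$. ∎

**Lemma 6.2 (Compression).** *Let $w$ be generic. If $w'$ agrees with $w$ on $e_{d+1}$ and on the at most $2d$ supports of $S$, then it agrees with $w$ on $A(S)$.*

*Consequently, if $|S|\le L$ and $L\ge2$, the hyperplanes $b^\perp$ for $0\ne b\in A(S)$ cut each of $\{w_{d+1}>0\}$ and $\{w_{d+1}<0\}$ into at most $L^{2^{d+2}}$ open regions.*

*Proof.* The two vectors agree on $A_d(S)$. Apply Lemma 6.1 with $S_{+1}=S_{-1}=S'=S$ for $j=d-1,\dots,0$.

For the count, choose a generic vector in each region and list its supports, indexed by $(j,\sigma)$. By the first part, distinct regions in the same half have distinct lists. The number of lists is at most
$$\prod_{j<d}(L^{2^j}+1)^2\le\prod_{j<d}L^{2^{j+2}}\le L^{2^{d+2}}.\qquad∎$$

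### 6.2 Records at several scales

**Lemma 6.3.** *Let $L_0<L_1<\dots<L_m$ be powers of two, and let $f_0,\dots,f_{m-1}$ map subsets of $V$ to $[0,\infty]$. Let $E_s$ be the event that, for every $i<m$,*
$$f_i(W(s,L_i))<f_i(J)\quad\text{for all intervals }J\subseteq(s-L_{i+1}/2,\ s-L_i]\text{ of length }L_i.$$
*Then $\Pr[E_s]\le2^m\sqrt{L_0/L_m}$.*

*Proof.* Let $E'_s$ be the mirror image of $E_s$ about time $s$. It compares $[s,s+L_i)$ with the intervals of length $L_i$ inside $[s+L_i,\ s+L_{i+1}/2)$. Given $V_s$, the two events are independent and equally likely. Hence
$$\Pr[E_s\cap E'_s]=\mathbb E\bigl[\Pr[E_s\mid V_s]^2\bigr]\ge\Pr[E_s]^2.\tag{1}$$

Let $Z$ be the set of times at which both events hold. Suppose $a,b\in Z$ and $2L_i\le b-a<L_{i+1}/2$. Then $E_b$ gives $f_i(W(b,L_i))<f_i([a,a+L_i))$, while $E'_a$ gives the reverse strict inequality. So no such pair exists.

It follows that, within any interval of length $L_{i+1}/2$, the points of $Z$ fit in an interval of length $2L_i$. Let $z(n)$ be the largest number of points of $Z$ in an interval of length $n$. Then
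$$z(2L_{i+1})\le4z(L_{i+1}/2)\le4z(2L_i),$$
and so $z(2L_m)\le4^m\cdot2L_0$. By stationarity, $\Pr[s\in Z]\le4^mL_0/L_m$. Now use (1). ∎

### 6.3 The learner

The learner maintains disjoint open cones in $\mathbb R^{d+1}$, called *cells*, each with a weight. It starts with $\{w_{d+1}>0\}$ and $\{w_{d+1}<0\}$, each of weight $1/2$.

To *refine by* a finite set $A$, it cuts each cell along the hyperplanes $b^\perp$ for $0\ne b\in A$. The weight of the cell is shared equally among its nonempty open pieces.

In round $s$, after seeing $x(V_s)$, the learner does the following.

1. For each power of two $L\ge2$ such that $L/2$ divides $s$, it refines by $A(W(s,L)\cap[1,s])$.
2. Every cell now assigns a definite label to $x(V_s)$, because of the refinement with $L=2$. The learner predicts by weighted majority.
3. It discards the cells that disagree with the revealed label.

Let $K_s$ be the cell containing $w^\star$ after round $s$. It is never discarded. Each mistake at least halves the total weight, so
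$$\#\{\text{mistakes in rounds }1,\dots,t\}\le\log_2\bigl(1/\mathrm{weight}(K_t)\bigr).\tag{2}$$

Call a set *settled at $s$* if every vector of $K_{s-1}$ agrees with $w^\star$ on it. Refining by such a set in round $s$ does not split the cell of $w^\star$. Subsets of $\mathbb Re_{d+1}$ are always settled. We also have the following fact.

$(\ast)$ *If $L$ is a power of two and $J\subseteq[1,s-L]$ is an interval of length $L$, then $A(J)$ is settled at $s$.*

Indeed, let $s'$ be the least multiple of $L$ that is at least $\max J$. Then $s'<s$ and $J\subseteq W(s',2L)\cap[1,s']$, and the learner refined by the inflation of this window in round $s'$.

Put $\beta=\binom{\lfloor\log_2t\rfloor}{\le d-1}$.

**Lemma 6.4.** *Let $2\le L\le s\le t$, with $L$ a power of two, and let $j<d$. Then*
$$\Pr[A_j(W(s,L))\text{ is not settled at }s]\le4^d\beta\sqrt{L/s}.$$

*Proof.* Compute all values $\mu_k^\sigma$ with $w^\star$. Let $L^*$ be the least power of two greater than $s$.

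Suppose $A_k(W(s,\ell))$ is not settled at $s$, where $\ell\le s$ is a power of two. Then $k<d$. Say that a power of two $\ell'\in[\ell,s]$ *covers* if, for each $\sigma$, some interval $J_\sigma\subseteq(s-\ell',s-\ell]$ of length $\ell$ satisfies
$$\mu_k^\sigma(J_\sigma)\le\mu_k^\sigma(W(s,\ell)).$$
Let $\ell^+$ be the least covering value, or $L^*$ if there is none. The value $\ell$ does not cover, so $\ell^+\ge2\ell$. We make two observations.

- The value $\ell^+/2$ does not cover. So for some $\sigma$, we have $\mu_k^\sigma(W(s,\ell))<\mu_k^\sigma(J)$ for all intervals $J\subseteq(s-\ell^+/2,s-\ell]$ of length $\ell$.
- If $\ell^+\le s$, then $A_{k+1}(W(s,\ell^+))$ is not settled at $s$. Otherwise, $(\ast)$ and Lemma 6.1 would show that $A_k(W(s,\ell))$ is settled.

Start from $(k,\ell)=(j,L)$ and pass repeatedly to $(k+1,\ell^+)$. Since level $d$ is always settled, we reach $L^*$ after some number $m\le d$ of steps. We obtain scales $L=L_0<\dots<L_m=L^*$ and signs $\sigma_0,\dots,\sigma_{m-1}$ for which the event of Lemma 6.3 holds with $f_i=\mu_{j+i}^{\sigma_i}$.

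For each $m$, there are at most $\binom{\lfloor\log_2t\rfloor}{m-1}$ choices of scales and $2^m$ choices of signs. A union bound gives probability at most
$$\sum_{m=1}^d\binom{\lfloor\log_2t\rfloor}{m-1}4^m\sqrt{L/L^*}\le4^d\beta\sqrt{L/s}.\qquad∎$$

### 6.4 Proof of the upper bound in Theorem 2.1

By Lemma 6.4 and a union bound over $j$, the refinement indexed by $(s,L)$ splits the cell of $w^\star$ with probability at most $d4^d\beta\sqrt{L/s}$. For $L>s$ this bound holds trivially. By Lemma 6.2, such a split increases the right side of (2) by at most $2^{d+2}\log_2L$.

For fixed $L$, the relevant rounds are $s=iL/2$ with $i\le2t/L$, and
$$\sum_s\sqrt{L/s}=\sum_{i\le2t/L}\sqrt{2/i}\le4\sqrt{t/L}.$$
Since $\sum_{k\ge1}k2^{-k/2}<8.25$, the expected number of mistakes is at most
$$1+2^{d+2}\cdot d4^d\beta\cdot4\sqrt t\sum_{k\ge1}k2^{-k/2}\ \le\ 1+132\,d\,8^d\beta\sqrt t.$$
Finally, $\beta\le\sum_{k<d}(\log_2t)^k/k!\le(3/2)^d\Lambda_d(t)$. ∎

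## 7 The Lower Bound

### 7.1 Isolated vectors force mistakes

Fix a finite stationary reversible walk and a map $y:V\to\mathbb R^d$. For $0<\eta<1$, call round $s$ *$\eta$-isolated* if some $\varphi\in\mathbb R^d$ satisfies
$$\langle\varphi,y(V_s)\rangle=1,\qquad|\langle\varphi,y(V_i)\rangle|\le\eta\quad(1\le i<s).$$
The vector $\varphi$ may depend on the path.

**Lemma 7.1.** *Suppose the last coordinate of every $y(v)$ is positive. Then for every learner there are a placement and a target for which the expected number of mistakes in $t$ rounds is at least*
$$\Bigl(\frac12-2t\eta\Bigr)\sum_{s\le t}\Pr[s\text{ is }\eta\text{-isolated}].$$

*Proof.* Draw $u\sim N(0,\varsigma^2I_d)$ and $\zeta_v\sim N(0,1)$ for $v\in V$, independently of each other and of the walk. Set
$$x(v)=\frac1{y_d(v)}\bigl(\zeta_v+\langle u,y(v)\rangle,\ y_1(v),\dots,y_{d-1}(v)\bigr).$$
In coordinates $(z_0,\dots,z_{d-1})$, take the target $z_0-\sum_{j=1}^{d-1}u_jz_j-u_d\ge0$. It labels $v$ by $\mathbf 1[\zeta_v\ge0]$.

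There are finitely many paths of length $t$. Fix a witness $\varphi$ for each isolated round of each path, and take $\varsigma\ge\|\varphi\|/\eta$ for all these witnesses.

Condition on a path for which round $s$ is isolated, and on the learner's randomness. Since $\eta<1$, the vertex $V_s$ does not occur among $V_1,\dots,V_{s-1}$. Write $a=\zeta_{V_s}$, and consider the transformation
$$T:\qquad u\mapsto u+2a\varphi,\qquad\zeta_v\mapsto\zeta_v-2a\langle\varphi,y(v)\rangle\quad(v\in\{V_1,\dots,V_s\}).$$
It preserves $x(V_1),\dots,x(V_s)$ and sends $a$ to $-a$. So it almost surely flips the current label.

An earlier label can change only if $|\zeta_v|\le2\eta|a|$. This has probability at most $2\eta$ for each earlier vertex.

Given $a$, the map $T$ translates the remaining standardized Gaussian coordinates by a vector of norm at most $2|a|\eta\sqrt s$. Translating a standard Gaussian by $q$ changes its law by at most $\|q\|/2$ in total variation. Since $a$ is symmetric and $\mathbb E|a|\le1$, the map $T$ changes the law of $(u,\zeta)$ by at most $t\eta$.

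Whenever the earlier labels are preserved, the learner makes the same prediction for $(u,\zeta)$ and for $T(u,\zeta)$, and so it errs on one of them. Its error probability $p$ in round $s$ therefore satisfies $2p+t\eta\ge1-2t\eta$. Hence $p\ge1/2-2t\eta$.

Sum over the rounds, average over the paths, and fix a value of $(u,\zeta)$ that attains at least the average. ∎

### 7.2 A walk on triangular matrices

Consider the Markov chain $n_0=s\ge n_1\ge n_2\ge\cdots$ with
$$\Pr[n_j=k\mid n_{j-1}=n]=\alpha_k\alpha_{n-k}\qquad(0\le k\le n).$$
Let $p_d(s)=\Pr[n_d=0]$.

**Lemma 7.2.** *For all $d,t\ge1$ and $\eta,\gamma\in(0,1)$, there are a finite stationary reversible walk and a map $y$ with positive last coordinate such that*
$$\Pr[s\text{ is }\eta\text{-isolated}]\ge p_d(s)-\gamma\qquad\text{for all }s\le t.$$

*Proof.* We choose an integer $Q$, then a real $\lambda>1$, and then the state space.

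**The steps.** Put $B=2Qt+1$. Let $N$ be the $d\times d$ matrix with ones just above the diagonal and zeros elsewhere. Define
$$U(a)=e^{aN},\qquad D(\xi)=\operatorname{diag}\bigl(\lambda^{B^{d-1}\xi_1},\lambda^{B^{d-2}\xi_2},\dots,\lambda^{\xi_d}\bigr).$$
For $i\le j$ we have $U(a)_{ij}=a^{j-i}/(j-i)!$, which is nonzero when $a\ne0$. Let
$$h_m=U(a_m)\,D(\xi_m)\,U(a'_m),$$
where $a_m$, $a'_m$ and the coordinates $\xi_{m,j}$ are independent and uniform in $\{-Q,\dots,Q\}$. The inverse $U(-a'_m)D(-\xi_m)U(-a_m)$ has the same law as $h_m$.

**Good rounds.** Let $S^j_m=\sum_{i\le m}\xi_{i,j}$. Given $s$, set $\tau_0=0$, and let $\tau_j$ maximize $S^j_m$ over $m\in[\tau_{j-1},s]$. Call $s$ *good* if:

1. all the numbers $a_1$, $a'_m$ (for $m\le s$) and $a'_m+a_{m+1}$ (for $m<s$) are nonzero;
2. for each $j$, the values $S^j_0,\dots,S^j_s$ are distinct;
3. $\tau_d=s$.

Suppose for a moment that the parameters were uniform in $[-1,1]$. Conditions 1 and 2 would hold almost surely. Since $\tau_{j-1}$ is independent of $S^j$, Theorem 5.1 shows that $(s-\tau_j)_j$ would have the law of $(n_j)_j$. So $s$ would be good with probability $p_d(s)$.

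Being good is an open condition on the parameters, and it is invariant under dividing them all by $Q$. By weak convergence, we can choose $Q$ so that $\Pr[s\text{ is good}]\ge p_d(s)-\gamma/2$ for all $s\le t$.

**The corner entry.** Suppose $s$ is good, and let $F_i=(h_1\cdots h_i)_{1d}$ for $1\le i\le s$. When this product is expanded, the row index never decreases. Let $m_j$ be the number of diagonal factors read in rows $1,\dots,j$. Then $F_i$ has one term for each sequence $0=m_0\le m_1\le\dots\le m_d=i$.

By condition 1, this term is a nonzero constant, independent of $\lambda$, times $\lambda$ raised to the power
$$\sum_{j=1}^dB^{d-j}\bigl(S^j_{m_j}-S^j_{m_{j-1}}\bigr).\tag{3}$$
Each bracket is an integer of absolute value at most $Qt$. Since $B=2Qt+1$, the exponents (3) are ordered lexicographically by their brackets.

Among all sequences with $m_d\le s$, the exponent is uniquely maximized by $(\tau_1,\dots,\tau_d)$. Indeed, at the first $j$ with $m_j\ne\tau_j$, condition 2 gives $S^j_{m_j}<S^j_{\tau_j}$.

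Since $\tau_d=s$, the largest power of $\lambda$ occurs exactly once in $F_s$, and in no $F_i$ with $i<s$. Hence $F_i/F_s\to0$ as $\lambda\to\infty$. The parameters take finitely many values, so one $\lambda$ ensures $F_s\ne0$ and $|F_i|\le\eta|F_s|$ whenever $s\le t$ is good and $1\le i<s$.

**Stationarity.** Upper triangular matrices with positive diagonal form a solvable group. Apply Theorem 5.2 to the support of $h_1$, with $\delta=\gamma/(2t)$, and run the confined walk on the resulting set $\Phi$. Put $y(g)=ge_d$. Its last coordinate is $g_{dd}>0$.

With probability at least $p_d(s)-\gamma$, round $s$ is good and no move is rejected. On this event, $e_1^{\mathsf T}V_0^{-1}y(V_i)=F_i$ for all $1\le i\le s$. So $\varphi^{\mathsf T}=e_1^{\mathsf T}V_0^{-1}/F_s$ shows that round $s$ is $\eta$-isolated. ∎

### 7.3 Proofs of Theorems 2.1 and 2.2

Combining Lemmas 7.1 and 7.2 and letting $\eta,\gamma\to0$ gives
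$$M_d(t)\ge\frac12\sum_{s=1}^tp_d(s).\tag{4}$$

*Proof of the lower bound in Theorem 2.1.* A transition from $n$ to $n'\le n$ has probability at least $1/\bigl(4\sqrt{(n+1)(n'+1)}\bigr)$. The state $0$ is absorbing. So for each $k<d$,
$$p_d(s)\ge p_{k+1}(s)\ge\frac{4^{-d}}{\sqrt{s+1}}\sum_{s\ge n_1\ge\dots\ge n_k\ge0}\ \prod_{i=1}^k\frac1{n_i+1}\ \ge\ \frac{4^{-d}}{\sqrt{s+1}}\cdot\frac{H_{s+1}^k}{k!},$$
where $H_n$ is the $n$-th harmonic number.

For $2t/3\le s\le t$, we have $H_{s+1}\ge\ln(s+1)+1/2\ge\ln t$. Averaging over $k$ gives
$$p_d(s)\ge\frac{\Lambda_d(t)}{d\,4^d\sqrt{2t}}.$$
There are at least $t/3$ such rounds, and $6\sqrt2<9$. Now apply (4). ∎

*Proof of Theorem 2.2.* The transition law from $n$ is symmetric about $n/2$, so $\mathbb E\,n_d=s2^{-d}$. Markov's inequality gives $p_d(s)\ge1-s2^{-d}$. Together with (4), this proves the first claim, and hence $m_d(\varepsilon)\ge(1-2\varepsilon)2^d$.

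In the other direction,
$$\Lambda_d(t)\le4^d\sum_{k\ge0}\frac{((\ln t)/4)^k}{k!}=4^dt^{1/4}.$$
Theorem 2.1 then gives $M_d(t)\le2^{O(d)}t^{3/4}$, so $m_d(\varepsilon)\le2^{O(d)}\varepsilon^{-4}$. ∎

## 8 Graphs of Exponential Size

This section proves Proposition 2.3. We compose about $\log d$ walks that run at different speeds. Each one roughly doubles the dimension, and multiplies the time for which rounds stay isolated by $d^{\Omega(1)}$.

**Parameters.** Let
$$r=\lfloor(\log_2d)/3\rfloor,\qquad R=2^r,\qquad K=\lfloor R/(10r)\rfloor,\qquad t=K^r.$$
Then $t=d^{\Theta(\log d)}$. Put $d_0=1$, $q_k=d_{k-1}+2R+1$ and $d_k=2q_k$. For large $d$ we have $d_r\le2^r(4R+3)<d$.

**The walk.** Let $G_k=\mathrm{SL}_2(\mathbb Z[z]/z^{q_k})$ for $1\le k\le r$. A *level-$k$ step* is the element
$$\begin{pmatrix}1&az\\0&1\end{pmatrix}\begin{pmatrix}1&0\\bz&1\end{pmatrix}\begin{pmatrix}1&cz\\0&1\end{pmatrix}\in G_k,$$
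where $a,b,c$ are independent and uniform in $\{-d,\dots,d\}$. Its law is invariant under inversion.

Let $\mathcal B_k(m)$ be the set of products of at most $m$ such steps. The coefficient of $z^j$ in any entry of such a product has absolute value at most $(3md)^j$. Hence $\ln|\mathcal B_k(m)|=O(d^2\log(md))$.

Put $\delta=1/(10t)$. For large $d$, some $m<t^2d^3$ satisfies $|\mathcal B_k(m+1)|\le(1+\delta)|\mathcal B_k(m)|$. Otherwise we would have $\ln|\mathcal B_k(t^2d^3)|\ge td^3/20$, contradicting the previous bound. Let $\Phi_k=\mathcal B_k(m+1)$. A step from a uniform element of $\Phi_k$ leaves this set with probability at most $\delta$.

Run the confined walk on $V=\Phi_1\times\dots\times\Phi_r$. Each move chooses a level $k$ with probability proportional to $K^{-k}$ and takes a level-$k$ step in that coordinate. For large $d$,
$$\log_2|V|=O(d^2\log^3d)\le d^3.$$

**The vectors.** Identify $\mathbb R^{d_k}$ with pairs of real polynomials modulo $z^{q_k}$. For $g\in G_k$ and a number $\theta_k>0$ to be chosen, define the injective linear map $\psi_k(g):\mathbb R^{d_{k-1}}\to\mathbb R^{d_k}$ by
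$$\psi_k(g)f=g\begin{pmatrix}0\\ \sum_{0\le j<d_{k-1}}f_j\theta_k^jz^j\end{pmatrix}.$$
For $v=(g_1,\dots,g_r)$, let $Y_0(v)=1$ and $Y_k(v)=\psi_k(g_k)Y_{k-1}(v)$. Set $y(v)=(Y_r(v),0,\dots,0,1)\in\mathbb R^d$.

**Good rounds.** Fix $s\le t$. For $0\le k\le r$, let $\tau_k$ be the last time in $[1,s]$ at which a level above $k$ was chosen, or $0$ if there is none. Thus $\tau_0=s$ and $\tau_r=0$.

Let $m_k$ be the number of level-$k$ steps in $(\tau_k,s]$. If $m_k\ge1$, denote their parameters by $(a_i,b_i,c_i)$ and put
$$\kappa_k=a_1b_1(c_1+a_2)b_2\cdots b_{m_k}c_{m_k}.$$
If $m_k=0$, put $\kappa_k=1$. Call $s$ *good* if none of the first $t$ moves is rejected, and $m_k\le R$ and $\kappa_k\ne0$ for all $k$. Each of the three conditions fails with probability at most $1/10$:

- A rejection has probability at most $t\delta=1/10$.
- For $k<r$, reading the levels backward from $s$ bounds $m_k$ by a geometric variable of mean at most $K$. Also $\mathbb E\,m_r\le tK^{1-r}=K$. So some $m_k$ exceeds $R$ with probability at most $rK/R\le1/10$.
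- Given levels with all $m_k\le R$, some $\kappa_k$ vanishes with probability at most $r(2R+1)/(2d+1)\le1/10$.

Thus $s$ is good with probability at least $7/10$.

**Lemma 8.1.** *For every $k\le r$ and $\gamma>0$, one can choose $\theta_1,\dots,\theta_k$ so that the following holds. Whenever $s\le t$ is good, some linear functional is within $\gamma$ of $1$ at $Y_k(V_s)$, and within $\gamma$ of $0$ at $Y_k(V_i)$ for all $\tau_k\le i<s$.*

*Proof.* We use induction on $k$; the case $k=0$ is trivial. Fix $\theta_1,\dots,\theta_{k-1}$ for accuracy $\gamma/2$, and let $\varphi$ be the resulting functional for a given path and good round $s$. Let $g$ be the $k$-th coordinate of $V_{\tau_k}$, and write $m=m_k$.

If $m=0$, then $\tau_k=\tau_{k-1}$ and the $k$-th coordinate equals $g$ throughout $[\tau_k,s]$. Compose $\varphi$ with a left inverse of $\psi_k(g)$.

Otherwise, the $k$-th coordinate takes the successive values $gP_0,\dots,gP_m$ during $[\tau_k,s]$, where $P_l$ is the product of the first $l$ level-$k$ steps. The last of these steps occurs at time $\tau_{k-1}$. The entry $(P_l)_{12}$ has degree at most $2l+1$, and the coefficient of $z^{2m+1}$ in $(P_m)_{12}$ is $\kappa_k$.

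Define $\rho:\mathbb R^{d_k}\to\mathbb R^{d_{k-1}}$ by
$$\rho(Y)_j=\kappa_k^{-1}\theta_k^{-j}\cdot[z^{2m+1+j}]\,(g^{-1}Y)_1\qquad(0\le j<d_{k-1}),$$
where $[z^n]$ extracts a coefficient. This is well defined because $2m+1+j<q_k$. Write $(P_l)_{12}=\sum_n\omega_nz^n$, and read out-of-range coordinates of $f$ as zero. Then
$$\rho\bigl(\psi_k(gP_l)f\bigr)_j=\kappa_k^{-1}\sum_{n\le2l+1}\omega_n\,f_{2m+1+j-n}\,\theta_k^{2m+1-n}.$$
As $\theta_k\to0$, this tends to $f_j$ if $l=m$, and to $0$ if $l<m$.

Therefore $\varphi(\rho(Y_k(V_i)))$ tends to $\varphi(Y_{k-1}(V_i))$ for $\tau_{k-1}\le i\le s$, and to $0$ for $\tau_k\le i<\tau_{k-1}$. There are finitely many paths of length $t$, and they do not depend on $\theta_k$. So one sufficiently small $\theta_k$ works for all of them. ∎

*Proof of Proposition 2.3.* Let $\eta=1/(20t)$, and apply Lemma 8.1 with $k=r$ and $\gamma=\eta/2$. After rescaling the functional, every good round is $\eta$-isolated. By Lemma 7.1, every learner makes at least $\frac25\cdot\frac7{10}\,t>t/4$ expected mistakes for some placement and target. ∎
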